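# On the monitorability of a quantified timed μ-calculus by arbitrary algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amara et al. showed that if a monitor of their language Mon detects exactly the violations of a formula of the timed μ-calculus $T^{lin}$, then the formula can be rewritten without least fixpoints. We prove a maximality theorem that assumes no monitor language. Let $QT^{lin}$ be $T^{lin}$ with propositional quantifiers. Over time-divergent words, *some algorithm* detects exactly the violations of a $QT^{lin}$ formula iff the formula is equivalent to a $QT^{lin}$ formula without least fixpoints. The dual holds for satisfactions. Any such algorithm can moreover be replaced by one whose memory is bounded in terms of the number of events in a time window of fixed length.

The quantifiers are needed even if one starts from a $T^{lin}$ formula, and the theorem fails for non-computable monitors. We also show that no recursively enumerable fragment with computable monitor synthesis captures complete monitorability over all finite alphabets. This refutes the maximality claimed for the fragment $CT^{lin}$.

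## 1 Introduction

In Runtime Verification, a monitor reads an execution event by event and may announce that a specification is violated, or that it is satisfied. A formula is *violation monitorable* if some monitor reports every violation and raises no false alarm. The monitorability problem asks for a syntactic fragment of a logic that expresses exactly these formulae.

Amara et al. [1, 2] studied this problem for $T^{lin}$, a linear-time timed μ-calculus that subsumes MTL and TPTL. By their main theorem, the fragment $VT^{lin}$ without least fixpoints is the largest violation-monitorable one, and the dual fragment $ST^{lin}$ is the largest satisfaction-monitorable one. The monitors range over a process language Mon whose constructs mirror those of the logic. As the authors point out [1, Sect. 5.1], the theorem says nothing about other monitors.

This restriction matters. Suppose that a system emits one binary number per time unit, all of the same length, and consider the property

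> "after the first number, the numbers never decrease and never exceed the first one".

It is expressible in $T^{lin}$, and a short program monitors it. We shall see that no $VT^{lin}$ formula expresses it. We therefore look for a fragment that is maximal with respect to all algorithms.

**Contributions.** All results concern time-divergent words. We extend $T^{lin}$ with propositional quantifiers. The resulting logic $QT^{lin}$ is strictly more expressive. It has the power of monadic second-order logic, so it also covers timed Büchi automata and their complements.

- Our main result (Theorem 5.8) is that the formulae without least fixpoints form the largest violation-monitorable fragment of $QT^{lin}$ *with respect to all algorithms*. The dual holds for satisfactions. In particular, this characterises the formulae of $T^{lin}$, TPTL and MTL that some program can monitor.
- The same theorem turns any sound and violation-complete algorithm into a *window monitor*. Its memory depends on the number of events in the last $K$ time units, for a fixed $K$, and not on the length of the trace.
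- The theorem becomes false without the quantifiers (Theorem 6.1), or with non-computable monitors (Proposition 6.3).
- Complete monitorability admits no recursively enumerable maximal fragment with computable synthesis, when all finite alphabets are allowed (Theorem 6.4). Hence the maximality of $CT^{lin}$ stated in [1, Sect. 5.5] does not hold.

The difficulty is that a formula can only attach finitely many bits to each event that actually occurs, so an execution may leave it no room to simulate the given algorithm. We view the execution as a graph. Either this graph contains arbitrarily large grids, on which the algorithm can be run, or it has infinitely many separators of the same size. In the second case we recognise violations without the algorithm.

**Outline.** Section 2 gives the preliminaries and Section 3 defines $QT^{lin}$. Section 4 develops the graph view of timed words. Section 5 proves maximality and Section 6 establishes its limits. Section 7 discusses related work and Section 8 concludes.

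**Proofs.** The translations between logics, and between words and graphs, are proved in Appendices A and B. The other new results are proved where they are stated.

## 2 Preliminaries

### 2.1 Timed Words

Let Act be a non-empty finite set of actions. A *timed word* is a sequence $(a_1,t_1)(a_2,t_2)\cdots$ over $\mathrm{Act}\times\mathbb R_{\ge0}$ with non-decreasing timestamps. We put $t_0=0$. The letter $u$ denotes finite words and $\pi$ denotes infinite words. **Infinite words are always assumed divergent**, that is, their timestamps are unbounded. Two formulae are *equivalent* if they hold on the same such words. A word is *rational* if all its timestamps are.

### 2.2 The logic $T^{lin}$

Terms are given by
$$\phi::=\mathsf{tt}\mid\mathsf{ff}\mid X\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle a\rangle\phi\mid\langle g\rangle\phi\mid x\ \mathsf{in}\ \phi\mid\min(X,\phi)\mid\max(X,\phi).$$
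A guard $g$ is a Boolean combination of constraints $x\prec c$ and $x-y\prec c$, where $c\in\mathbb N$ and ${\prec}\in\{<,\le\}$. A *formula* is a closed term in which an action modality separates each recursion variable from its binder. We write $a$ for $\langle a\rangle\mathsf{tt}$ and $\bigcirc\phi$ for $\bigvee_a\langle a\rangle\phi$. Negation of formulae, the strict operators $\mathcal U,\Box,\Diamond$, and all of TPTL are definable [1, Sect. 3].

We use the standard game form of the fixpoint semantics. A *configuration* $(\psi,i,v)$ consists of a subterm, a position, and a valuation of the timestamp variables in scope.

- Verifier resolves disjunctions and wins at $\mathsf{tt}$. Refuter resolves conjunctions and wins at $\mathsf{ff}$.
- The modality $\langle a\rangle$ checks $a_i=a$ and advances the position, while $\langle g\rangle$ checks $v\models g$. Refuter wins if a check fails.
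- The binder $x\ \mathsf{in}$ stores $t_i$ in $x$.
- A fixpoint proceeds to its body, and a recursion variable returns to its binder.

Verifier wins an infinite play iff the outermost variable unfolded infinitely often is bound by max. A configuration is *true* if Verifier has a winning strategy from it.

The fragment $VT^{lin}$ forbids min and $ST^{lin}$ forbids max. Negation exchanges them. In $VT^{lin}$ Refuter wins only finite plays, so König's lemma gives:

(∗) From a false configuration of a $VT^{lin}$ formula, Refuter can win within a bounded number of moves.

Of the fragment $CT^{lin}$ we only need that it is a decidable set of formulae. The following results are used only in Section 6.

**Theorem 2.1** ([1, Sect. 5])**.**

1. There is a computable map from $T^{lin}$ to Mon that treats min and max alike. Its output is always sound for the input formula. It is violation complete on $VT^{lin}$, satisfaction complete on $ST^{lin}$, and both on $CT^{lin}$.
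2. A $T^{lin}$ formula with a sound and violation-complete monitor in Mon is equivalent to a $VT^{lin}$ formula.

### 2.3 Monadic Second-Order Logic and Graphs

*MSO over timed words* quantifies over positions and sets of positions. Its atoms are $i\in X$, $i<j$, $a_i=a$, $t_i\prec c$ and $t_i-t_j\prec c$. We also use MSO over labelled graphs.

A *ray* is a one-way infinite path. "Disjoint" always means vertex-disjoint. We need two classical theorems; see [10, Ch. 8].

**Theorem 2.2.** Let $G$ be a locally finite graph with a ray through all its vertices, and let $n\in\mathbb N$.

1. (Menger) If no set of fewer than $n$ vertices meets all paths between two vertex sets, then there are $n$ disjoint paths between them.
2. (Halin [12]) If $G$ has arbitrarily large finite families of disjoint rays, then the $\mathbb N\times\mathbb N$ grid is a minor of $G$.

## 3 The logic $QT^{lin}$

### 3.1 Syntax and Semantics

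We first make the property from the introduction precise.

**Example 3.1.** A *table* is a word with actions $\#v_0\#v_1\#\cdots$ such that, for some $n$, every row $v_j$ lies in $\{0,1\}^n$, the timestamps strictly increase, and $t_{i+n+1}=t_i+1$ for all $i\ge1$. Tables are defined by a TPTL formula $\mathit{Table}$ stating that:

- the word starts with $\#$ and its timestamps strictly increase;
- each $\#$ is followed by the next one after exactly one time unit;
- if consecutive events occur at times $x,y$, then consecutive events occur at $x+1,y+1$.

We read rows as binary numbers, most significant bit first. Define
$$\begin{aligned}
\Diamond_{=1}\psi&=x\ \mathsf{in}\ \bigcirc\min\big(Z,(y\ \mathsf{in}\ \langle y-x=1\rangle\psi)\vee\bigcirc Z\big),\\
\mathit{Lim}&=\min\big(X,\max(Y,1\wedge\Diamond_{=1}Y)\vee\Diamond_{=1}X\big),\\
\mathit{Leq}(\alpha,\beta)&=\big(\neg\#\wedge(\alpha\leftrightarrow\beta)\big)\ \mathcal U\ \big(\#\vee(\neg\alpha\wedge\beta)\big).
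\end{aligned}$$
In a table, $\mathit{Lim}$ says that the current column is eventually always $1$. At a $\#$, $\mathit{Leq}(\alpha,\beta)$ says that the number spelled by $\alpha$ on the following row is at most that spelled by $\beta$. A non-decreasing sequence of $n$-bit numbers is eventually constant. Hence the $T^{lin}$ formula
$$\phi_{th}=\mathit{Table}\wedge\Box\big(\#\to\mathit{Leq}(1,\Diamond_{=1}1)\big)\wedge\mathit{Leq}(\mathit{Lim},1)$$
defines the tables with $v_1\le v_2\le\cdots$ and $v_j\le v_0$ for all $j$.

A program would simply remember $v_0$. A formula can do so with a hidden proposition $p$ that agrees with $v_0$ on the first row and is constant along columns. It then suffices to require $\mathit{Leq}(1,p)$ at every $\#$. We add such propositions in the manner of quantified LTL [20].

**Definition 3.2.** A formula of $QT^{lin}$ has the form $Q_1p_1\cdots Q_lp_l.\,\psi$, where $l\ge0$, each $Q_j$ is $\exists$ or $\forall$, and $\psi$ is a $T^{lin}$ formula over $\mathrm{Act}\times\{0,1\}^l$. Each $p_j$ ranges over the labellings of the positions by a bit, and $\psi$ is evaluated on the labelled word. The formula belongs to $VQT^{lin}$ if $\psi\in VT^{lin}$, and to $SQT^{lin}$ if $\psi\in ST^{lin}$.

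Quantifiers label existing events and never add events. Negation dualises the quantifiers and negates $\psi$, so it exchanges $VQT^{lin}$ and $SQT^{lin}$.

### 3.2 Expressiveness

**Proposition 3.3.**

1. $QT^{lin}$ and MSO define the same sets of infinite timed words, with computable translations.
2. From an MSO sentence $\theta$ one can compute a $VQT^{lin}$ formula that holds on $\pi$ iff no non-empty finite prefix of $\pi$ satisfies $\theta$.

The proof is in Appendix A. By the first item, $QT^{lin}$ covers timed Büchi automata [6]: a run is a labelling of positions by transitions, and a clock value is the distance to the last reset [22].

## 4 Timed Words as Graphs

Throughout this section we fix an integer $K\ge1$.

### 4.1 The Encoding

**Definition 4.1.** The graph $G(\pi)$ has a node $(i,r)$ for each $i\ge0$ and $0\le r\le K$. This node has *index* $i$, *level* $r$ and *time* $t_i+r$. Nodes are ordered by time, with ties broken by index. There are two kinds of edges:

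- a *successor* edge from each node to the next one in this order;
- a *shift* edge from $(i,r)$ to $(i,r+1)$, for $r<K$.

Each node is labelled by its level, and carries a flag if it has the same time as its predecessor. The node $(0,0)$ is also labelled $\triangleright$, and $(i,0)$ is labelled $a_i$ for $i\ge1$.

By divergence, the successor edges form a ray through all nodes. Degrees are at most four. Neighbours, paths and components refer to the underlying undirected graph.

Let $u$ be the prefix of $\pi$ of length $m$. We write $G(u)$ for the initial segment of $G(\pi)$ ending at $(m,0)$. It consists of the nodes with $i\le m$ and $t_i+r\le t_m$, so it depends on $u$ only.

A node of $G(u)$ is *pending* if its level is below $K$ and its shift is not in $G(u)$. There is exactly one pending node for each index $i\le m$ with $t_i>t_m-K$, and no other. The last node is pending. Thus a non-pending node has all its neighbours in $G(u)$, however $u$ is extended.

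The next two lemmas are proved in Appendix B.

**Lemma 4.2.** An MSO sentence about $\pi$ with constants at most $K$ can be computably translated into an MSO sentence about $G(\pi)$. An MSO sentence about $G(u)$, for non-empty $u$, can be computably translated into one about $u$.

**Lemma 4.3.** There is an MSO sentence $\mathit{Valid}$ whose models are, up to isomorphism, exactly the graphs $G(\pi)$. If a model has an initial segment isomorphic to $G(u)$, then $\pi$ can be chosen to extend $u$, and to be rational if $u$ is.

### 4.2 Pieces and Types

We use the composition method [19, 9]. A *piece* is any countable graph in the vocabulary of Definition 4.1, with finitely many nodes designated as left ports and as right ports. The ports on each side are named by distinct natural numbers. A *segment* is a finite piece, a *past* is a segment without left ports, and a *future* is a piece without right ports.

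If the right ports of $A$ have the same names as the left ports of $A'$, the product $AA'$ is the disjoint union with equally named ports identified. Labels and edges are inherited from both factors. Infinite products are defined likewise. A *coloured* piece also carries a tuple of node sets. In products of coloured pieces, identified ports must have the same colours.

We take MSO in its usual form with set variables only. The atoms are "$X\subseteq Y$", "some node of $X$ has a given label" and "some edge of a given kind leads from $X$ to $Y$".

The *0-type* of a coloured piece lists its true atoms and the name and colours of each port. Its *$(j+1)$-type* is the set of $j$-types obtained by adding one more colour. We write $\equiv_j$ for equality of $j$-types. The $j$-type determines the lower types and the truth of all formulae of quantifier rank at most $j$. For fixed port names and a fixed number of colours, there are finitely many $j$-types.

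**Lemma 4.4.** Replacing the factors of a finite or infinite product by $\equiv_j$-equivalent ones preserves its $j$-type. The $j$-type of $AA'$ is computable from those of $A$ and $A'$.

*Proof.* We use induction on $j$. An inclusion holds in a product iff it holds in every factor. Any other atom holds iff it holds in some factor. For the step, a new colour on the product is a choice of new colours on the factors that agree on identified ports. This agreement can be read from their $j$-types. ∎

Let $A$ be a coloured past and $S$ a coloured segment. The pair $(A,S)$ is *$j$-stable* if $AS$ and $SS$ are defined and
$$AS\equiv_jA,\qquad SS\equiv_jS.$$

**Lemma 4.5.** Let $H=A_0S_1S_2\cdots$ be a product of a coloured past and coloured segments, with the same port names throughout. For every $j$ there are $p<q$ such that $A=A_0S_1\cdots S_p$ and $S=S_{p+1}\cdots S_q$ form a $j$-stable pair and $H\equiv_jAS^\omega$.

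*Proof.* Assign to each pair $p<q$ the $j$-types of $A_0S_1\cdots S_p$ and $S_{p+1}\cdots S_q$. By Ramsey's theorem there is an infinite homogeneous set. Take its first two elements and apply Lemma 4.4. ∎

On a stable pair, quantifiers over the infinite graph $AS^\omega$ can be replaced by quantifiers over the finite graphs $A$ and $S$.

**Lemma 4.6.** Let $(A,S)$ be $(j+1)$-stable and let $\psi$ have rank at most $j$. Then $AS^\omega\models\exists Y\psi$ iff one can add a colour $Y$ to $A$ and to $S$ so that the resulting pair $(A',S')$ is $j$-stable and $A'S'^\omega\models\psi$.

*Proof.* The "if" direction is immediate. Conversely, colour $AS^\omega$ with a witness $Y$ and apply Lemma 4.5. This yields colourings $A''$ of some $AS^p$ and $S''$ of some $S^{q-p}$ such that $(A'',S'')$ is $j$-stable and $A''S''^\omega\models\psi$.

Stability gives $AS^p\equiv_{j+1}A$ and $S^{q-p}\equiv_{j+1}S$. So there are colourings $A'$ of $A$ and $S'$ of $S$ with $A'\equiv_jA''$ and $S'\equiv_jS''$. Types record the colours of ports, so $A'S'$ and $S'S'$ are defined. Lemma 4.4 gives the rest. ∎

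### 4.3 Cuts

Let $G=G(\pi)$ and number its nodes $0,1,2,\dots$ in order. Removing a finite set $C$ leaves exactly one infinite component, and this component is cofinite. Let $U(C)$ be its complement in $G$. Thus $U(C)$ is finite and contains $C$, and the nodes of $U(C)\setminus C$ have all their neighbours in $U(C)$.

For each $m$ choose a set $C_m$ of least size with $[0,m]\subseteq U(C_m)$, and put $U_m=U(C_m)$. The sizes $|C_m|$ are non-decreasing. We call $\pi$ *thin* if they are bounded, and *thick* otherwise.

**Lemma 4.7.**

1. Every finite set of nodes lies in $U_m\setminus C_m$ for all large $m$.
2. For every $m$ and every infinite set $Z$ of nodes, there are $|C_m|$ disjoint paths from $C_m$ to $Z$.

*Proof.* (1) Each node of $C_m$ has a neighbour outside $U_m$, since otherwise it could be dropped from $C_m$. That neighbour exceeds $m$. It therefore suffices that $m$ exceed the given nodes and their neighbours.

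(2) Otherwise, by Menger's theorem, a set $C$ with $|C|<|C_m|$ meets all paths from $C_m$ to $Z$. By minimality of $C_m$, some node $x\le m$ lies outside $U(C)$. Pick $z\in Z$ outside $U(C)\cup U_m$. Some path from $x$ to $z$ avoids $C$. It leaves $U_m$, so it meets $C_m$. This gives a path from $C_m$ to $Z$ that avoids $C$, a contradiction. ∎

## 5 Monitorability of $QT^{lin}$

### 5.1 Setting the framework

We identify a monitor with the set of finite words on which it rejects.

**Definition 5.1.** A finite word is *bad* for $\phi$ if all its infinite extensions violate $\phi$. A *monitor* is a set $B$ of finite timed words. It is

- *sound* for $\phi$ if all its members are bad;
- *violation complete* for $\phi$ if every $\pi$ violating $\phi$ has a prefix in $B$;
- *effective* if its rational members form a recursively enumerable set.

We call $\phi$ a *safety formula* if it has a sound and violation-complete monitor. If this monitor can be chosen effective, $\phi$ is *effectively violation monitorable*. Monitors for satisfactions of $\phi$ are monitors for violations of $\neg\phi$.

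Effectiveness places no bound on time or memory, and no computability requirement on irrational inputs. Every monitor of Mon gives an effective monitor in this sense. The monitors we construct are much more restricted.

**Definition 5.2.** A *window monitor* is a monitor computed by a deterministic online algorithm with the following property, for some constant $K$. After each event it retains only the timestamps of the $n$ events of the last $K$ time units, and a number of bits bounded by an elementary function of $n$. It inspects timestamps only through guards.

### 5.2 Monitor Synthesis

**Proposition 5.3.** From $\phi\in VQT^{lin}$ one can compute an effective, sound and violation-complete monitor.

*Proof.* By induction on the number of quantifiers, we build such a monitor $B_\phi$ that is also closed under extension and decidable on rational words.

If there are no quantifiers, put $u$ in $B_\phi$ if Refuter can win without reading beyond $u$. This is a finite reachability game. Soundness is clear and completeness is (∗).

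Put $u$ in $B_{\forall p.\psi}$ if some labelling of $u$ is in $B_\psi$, and in $B_{\exists p.\psi}$ if all its labellings are. Only completeness for $\exists$ needs an argument. Suppose that $\pi$ violates $\exists p.\psi$. The labelled prefixes of $\pi$ outside $B_\psi$ form a binary tree. It has no infinite branch, because $B_\psi$ is complete. By König's lemma it is finite. ∎

**Proposition 5.4.** For every MSO sentence $\theta$ over graphs, $\{u\mid G(u)\models\theta\}$ is a window monitor.

*Proof.* View $G(u)$ as a past whose ports are its pending nodes, named $0,1,\dots$ in order of index. There are at most $n+1$ ports. The monitor stores the corresponding timestamps and the $j$-type of this past, where $j$ is the rank of $\theta$. As $j$ is fixed, the size of the type is elementary in $n$. The type determines whether $\theta$ holds.

A new event multiplies this past by a segment. The segment consists of the old pending nodes, the new nodes and the new edges. A node that remains pending is both a left and a right port. The segment is determined by the new action and by guards on the stored timestamps and the new one. Lemma 4.4 computes the new type. ∎

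### 5.3 Maximality

We now convert an arbitrary effective monitor into an MSO test on prefixes. The test looks for a part of the prefix whose type excludes satisfaction (Lemma 5.5). We recognise such types in one way on thin words (Lemma 5.6) and in another way on thick words (Lemma 5.7).

Fix $\phi\in QT^{lin}$, and let $K\ge1$ bound its constants. Let $\hat\phi$ be its translation into MSO over $G(\pi)$, given by Proposition 3.3 and Lemma 4.2. Let $k$ be the rank of $\mathit{Valid}\wedge\hat\phi$.

A past $A$ is *dead* if no future $F$ gives $AF\models\mathit{Valid}\wedge\hat\phi$. It *contains* $u$ if $G(u)$ is isomorphic to an induced subgraph of $A$ that avoids the ports.

A *past of $u$* is a pair $(U,C)$ with $C\subseteq U\subseteq G(u)$ such that each node of $U\setminus C$ is non-pending and has all its neighbours in $U$. This condition is MSO-definable in $G(u)$. Once the nodes of $C$ are named, we regard $(U,C)$ as the past induced on $U$ with ports $C$. Each $(U_m,C_m)$ is a past of all sufficiently long prefixes of $\pi$.

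**Lemma 5.5.**

1. If $A$ is dead and $A\equiv_kA'$, then $A'$ is dead.
2. A past that contains a bad word is dead.
3. If $u$ has a dead past, then $u$ is bad.

*Proof.* (1) follows from Lemma 4.4.

(2) Let $A$ contain a bad word $u$, and suppose that $AF\models\mathit{Valid}$. The copy of $G(u)$ avoids the ports, so it is an induced subgraph of $AF$. It is a successor path starting at the node labelled $\triangleright$, hence an initial segment. By Lemma 4.3, $AF\cong G(\pi)$ for an extension $\pi$ of $u$. Thus $AF\not\models\hat\phi$.

(3) Let $A=(U,C)$ be a dead past of $u$ and let $\pi$ extend $u$. No edge of $G(\pi)$ joins $U\setminus C$ to the complement of $U$. So $G(\pi)=AF$, where $F$ is induced on $C$ and that complement. Since $G(\pi)\models\mathit{Valid}$, it does not satisfy $\hat\phi$. ∎

An edge of $G(u)$ is determined by its source and its kind. MSO can therefore quantify over sets of edges, orient them, and express connectivity through them.

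**Lemma 5.6.** From $\phi$ one can compute an MSO sentence $\theta_1$ such that:

- (a) if $\phi$ is a safety formula and $G(u)\models\theta_1$, then $u$ is bad;
- (b) if $\pi$ is thin and violates $\phi$, then $G(u)\models\theta_1$ for all long enough prefixes $u$ of $\pi$.

*Proof.* The sentence guesses a past $A=(U,C)$ of $u$, a node set $W$ containing $C$, a set $C'\subseteq W\setminus C$, and an edge set $E$. It checks that connectivity through $E$ defines a bijection $\beta:C\to C'$.

Let $S$ be the segment induced on $W$ with left ports $C$ and right ports $C'$, where $x$ and $\beta(x)$ have the same name. The choice of names is immaterial. The sentence asserts
$$(A,S)\text{ is $k$-stable}\qquad\text{and}\qquad AS^\omega\models\mathit{Valid}\wedge\neg\hat\phi.\tag{1}$$

*Definability.* A colour on $A$, $S$, $AS$ or $SS$ is represented by one or two node sets of $G(u)$. Agreement on identified ports is expressed using $\beta$. For two coloured pieces of this kind, $\equiv_0$ says that finitely many atoms have the same truth values and that, for every $x\in C$, the ports named after $x$ have the same colours. The relation $\equiv_{j+1}$ says that each new colour on either piece can be matched on the other up to $\equiv_j$. Hence $j$-stability of a colouring of $(A,S)$ is MSO-definable, by a formula independent of $|C|$.

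Next we translate each formula $\psi$ into a formula $\psi^\circ$ about $G(u)$. It is to express $AS^\omega\models\psi$ whenever the coloured pair $(A,S)$ is stable for the rank of $\psi$. An atom holds in $AS^\omega$ iff it holds in $AS$. The translation commutes with Boolean connectives. For $\psi$ of rank $j$, the formula $(\exists Y\psi)^\circ$ says that some new colour on $A$ and $S$ gives a $j$-stable pair satisfying $\psi^\circ$. This is correct by Lemma 4.6. Thus (1) is MSO-definable.

*Proof of (a).* By (1) and Lemma 4.3, $AS^\omega\cong G(\pi')$ for a word $\pi'$ violating $\phi$. As $\phi$ is a safety formula, $\pi'$ has a bad prefix. Since $C\cap C'=\emptyset$, each node is a right port of $AS^p$ for at most one $p$. So $AS^p$ contains that prefix for large $p$, and is dead by Lemma 5.5(2). Stability gives $A\equiv_kAS^p$. By Lemma 5.5(1) and (3), $A$ is dead and $u$ is bad.

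*Proof of (b).* The sizes $|C_m|$ are eventually equal to some $n$. By Lemma 4.7(1), we can pass to a subsequence and renumber it so that $|C_j|=n$ and $U_j\subseteq U_{j+1}\setminus C_{j+1}$ for all $j\ge0$.

Apply Lemma 4.7(2) to $C_j$ and the complement of $U_{j+1}$. All the resulting paths meet $C_{j+1}$. After shortening them, we have $n$ disjoint paths that meet $C_j$ only in their first node and $C_{j+1}$ only in their last. They lie in
$$W_{j+1}=C_j\cup(U_{j+1}\setminus U_j).$$

Name the nodes of $C_0$ arbitrarily and propagate the names along these paths. Let $A_0=(U_0,C_0)$, and let $S_{j+1}$ be the segment induced on $W_{j+1}$ with ports $C_j$ and $C_{j+1}$. Every edge of $G(\pi)$ lies in $U_0$ or in some $W_{j+1}$, so
$$G(\pi)=A_0S_1S_2\cdots.$$

Lemma 4.5 gives $p<q$ such that $A=(U_p,C_p)$ and $S=S_{p+1}\cdots S_q$ satisfy (1). Concatenating the paths gives $n$ disjoint paths from $C_p$ to $C_q$ that respect the names. Their edges form $E$. All these finite objects are present in every long enough prefix. ∎

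**Lemma 5.7.** Let $B$ be an effective, sound and violation-complete monitor for $\phi$. From $\phi$ and an enumerator of the rational members of $B$, one can compute an MSO sentence $\theta_2$ such that:

- (a) if $G(u)\models\theta_2$, then $u$ is bad;
- (b) if $\pi$ is thick and violates $\phi$, then $G(u)\models\theta_2$ for all long enough prefixes $u$ of $\pi$.

*Proof.* **Codes.** Code a finite set $I\subseteq\mathbb N$ by $\sum_{d\in I}2^d$. Number the atoms on $k$ colours $0,\dots,a-1$. The 0-type of a past with $k$ colours is coded as the set containing

- the numbers of its true atoms, and
- the number $a+2^ki+b$ for each port with name $i$ and colour pattern $b<2^k$.

A $(j+1)$-type is coded as the set of codes of its members. This assigns codes injectively to the $k$-types of uncoloured pasts.

Let $D$ be the set of codes of the $k$-types of all pasts that contain some rational member of $B$. Types of finite graphs are computable, so $D$ is recursively enumerable. By Lemma 5.5(1) and (2), every past whose code is in $D$ is dead.

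**A grid.** The sentence $\theta_2$ guesses a node set $R$, an edge set $E_0$, and sets $E_h,E_v$ of oriented edges. For $z,z'\in R$, call $z'$ a horizontal successor of $z$ if an edge of $E_h$ leads from the $E_0$-component of $z$ to that of $z'$. Define vertical successors likewise from $E_v$. The sentence checks that these relations make $R$ a square grid, say of side $N$. This is MSO-definable [9, Sect. 5.2].

Identify the bottom row of the grid with $\{0,\dots,N-1\}$. Exactly one set of cells has an empty first column and spells in each later column the binary successor of the previous one. With the diagonal of the grid, this set defines the relation $\mathrm{BIT}(c,d)$, "bit $d$ of $c$ is 1". The graphs of addition and multiplication are first-order definable from order and BIT [14, Sect. 1.2].

By Matiyasevich's theorem [16], from the enumerator one can compute an existential definition of $D$ in terms of these two graphs. Let $\delta(c)$ be this definition with its witnesses restricted to numbers below $N$. Then $\delta(c)$ implies $c\in D$. Conversely, each $c\in D$ satisfies $\delta$ once $N$ is large enough.

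**Reading a type into the grid.** The sentence also guesses a past $(U,C)$ of $u$ and an edge set $E$. It checks that connectivity through $E$ defines an injective map from $C$ to the bottom row. This map names the ports. The set $E$ may overlap the other guessed sets freely.

For $j\le k$ and $c<N$ we define $\mathit{Code}_j(c,\bar X)$, where $\bar X$ is a tuple of $k-j$ subsets of $U$. The formula $\mathit{Code}_0$ says that the numbers describing the 0-type are all below $N$ and are exactly the set bits of $c$. The formula $\mathit{Code}_{j+1}(c,\bar X)$ is
$$\forall Y{\subseteq}U\,\exists d\,\big(\mathrm{BIT}(c,d)\wedge\mathit{Code}_j(d,\bar X,Y)\big)\ \wedge\ \forall d\,\big(\mathrm{BIT}(c,d)\to\exists Y{\subseteq}U\ \mathit{Code}_j(d,\bar X,Y)\big).$$
Every set bit of $c$ has position below $c$, hence below $N$. By induction, whatever $N$ is, $\mathit{Code}_j(c,\bar X)$ holds iff $c$ codes the $j$-type of $(U,C)$ coloured by $\bar X$.

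Finally, $\theta_2$ asserts $\exists c\,(\mathit{Code}_k(c)\wedge\delta(c))$.

*Proof of (a).* The code of $(U,C)$ lies in $D$. So this past is dead, and Lemma 5.5(3) applies.

*Proof of (b).* By Lemma 4.3, applied with the empty prefix, $G(\pi)\cong G(\pi')$ for some rational $\pi'$. This word violates $\phi$, so it has a prefix $u'\in B$. By Lemma 4.7(1), some $(U_m,C_m)$ contains $u'$. Its code is therefore in $D$, however its ports are named.

For any $l$ and $j$, Lemma 4.7(2) gives $|C_l|$ disjoint paths from $C_l$ to nodes beyond $j$. Their lengths tend to infinity with $j$. By local finiteness and König's lemma, there are $|C_l|$ disjoint rays. Since $\pi$ is thick, Halin's theorem gives an $\mathbb N\times\mathbb N$ grid minor. Its branch sets can be taken finite, as each needs to connect at most four edges. Choose one representative node in each.

The representatives of the bottom row form an infinite set. Lemma 4.7(2) links $C_m$ to it by $|C_m|$ disjoint paths, which we shorten to meet that set only in their last node. Let $E$ be their edges. This names the ports and fixes a code $c\in D$.

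Now choose $N$ larger than the port names, $c$, and the witnesses for $\delta(c)$. Every long enough prefix $u$ has $(U_m,C_m)$ as a past, and $G(u)$ includes $E$ and the $N\times N$ corner of the minor. Hence $G(u)\models\theta_2$. ∎

**Theorem 5.8 (Maximality).** Over divergent words, the following are equivalent for every $\phi\in QT^{lin}$:

1. $\phi$ is effectively violation monitorable;
2. $\phi$ is equivalent to a formula of $VQT^{lin}$;
3. $\phi$ has a sound and violation-complete window monitor.

Given $\phi$, a witness for any item can be computed from a witness for any other. The same holds for satisfactions and $SQT^{lin}$.

*Proof.* Assume (1), so that $\phi$ is a safety formula. Every word is thin or thick. By Lemmas 5.6 and 5.7, $\pi$ violates $\phi$ iff $G(u)\models\theta_1\vee\theta_2$ for some non-empty prefix $u$. Lemma 4.2 and Proposition 3.3(2) now give (2), and Proposition 5.4 gives (3).

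Item (2) implies (1) by Proposition 5.3. Item (3) implies (1) because window monitors are effective. For satisfactions, apply the result to $\neg\phi$. ∎

Thus $VQT^{lin}\cup SQT^{lin}$ is the largest monitorable fragment of $QT^{lin}$ with respect to all effective monitors.

The sentence $\theta_1$ does not depend on any given monitor. This has a consequence for all safety formulae.

**Corollary 5.9.** From a safety formula $\phi\in QT^{lin}$ one can compute a sound window monitor that rejects every violating word with a bounded number of events per time unit. The monitor does not depend on the bound.

*Proof.* The pending nodes of a prefix $u$ form a set $C$ with $G(u)\subseteq U(C)$. In such a word these sets have bounded size, so the word is thin. Apply Lemma 5.6 and Proposition 5.4. ∎

## 6 Limits of Maximality in $T^{lin}$ and TPTL

### 6.1 Quantifiers Are Needed

**Theorem 6.1.** The $T^{lin}$ formula $\phi_{th}$ of Example 3.1 is effectively violation monitorable, but it is not equivalent to any $VT^{lin}$ formula. Hence it has no sound and violation-complete monitor in Mon.

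*Proof.* The monitor rejects if the word does not start with $\#$, or if the second $\#$ does not arrive at time $t_1+1$. Otherwise the first row fixes $n$ and all later timestamps. The monitor checks the table format and compares each completed row with the first row and, from $v_2$ on, with the previous one.

Suppose that $\psi\in VT^{lin}$ is equivalent to $\phi_{th}$. Fix $n$ and the timestamps $t_i=(i-1)/(n+1)$. Write $v_0z$ for the table with first row $v_0$ and later rows $z\in(\{0,1\}^n)^\omega$.

An *obligation* is a configuration of $\psi$ at position $n+2$ whose variables hold values among $t_1,\dots,t_{n+1}$. There are at most $|\psi|(n+1)^{|\psi|}$ obligations. The set $O(z)$ of true obligations depends on $z$ only. By guardedness, every play ends in the first row or reaches an obligation. So $v_0$ and $O(z)$ determine whether $v_0z\models\psi$.

For $c=0,\dots,2^n-1$ we build a non-decreasing sequence $z_c$ of rows with limit $c$. Let $z_0$ be constantly zero. Given $z_c$, property (∗) provides a finite prefix of $z_c$ on which all its false obligations are refuted. Let $z_{c+1}$ be this prefix followed by the row $c+1$ forever. Then $O(z_{c+1})\subseteq O(z_c)$.

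With $v_0=c$, the table $v_0z_c$ satisfies $\phi_{th}$ and $v_0z_{c+1}$ does not. So each inclusion is strict, and
$$2^n-1\le|\psi|(n+1)^{|\psi|}.$$
This fails for large $n$. The last claim follows from Theorem 2.1(2). ∎

**Remark 6.2.** The pair $(v_0,O(z))$ determines the truth of any $T^{lin}$ formula in the same way. Consider the MSO-definable set of tables whose first row never recurs. In a $T^{lin}$ definition, sequences $z$ with different sets of rows would need different sets $O(z)$. This requires $2^{2^n}-1$ values, which is too many. So $QT^{lin}$ is strictly more expressive than $T^{lin}$.

### 6.2 Effectiveness Is Needed

We use the classical encoding of computations in dense time [6, 7]. Let $\mathcal T$ be a deterministic Turing machine with a one-way infinite tape, whose halting configurations repeat forever.

A word *encodes the run on $e$* if it has the following form. Its actions are $\#c_0\#c_1\cdots$, where $c_j$ lists the first $e+j+2$ cells of the $j$-th configuration on input $1^e$, with the state attached to the scanned cell. Its timestamps strictly increase, and each $\#$ and each cell recurs exactly one time unit later. A rational encoding $\pi_{\mathcal T,e}$ is computable from $\mathcal T$ and $e$.

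We need three TPTL formulae.

- $\mathit{Halt}$ says that the current action carries the halting state.
- $\mathit{Init}$ says that the first time unit spells $\#c_0\#$ for some input.
- $\mathit{Step}$, evaluated at a $\#$, says that the next $\#$ comes one unit later and that timestamps strictly increase for two units. Each event from this $\#$ to the next has a copy one unit later. Consecutive events have consecutive copies, except for one new blank cell before the copy of the closing $\#$. Copies of $\#$ are $\#$, and the copy of a cell carries the symbol that $\mathcal T$ prescribes from that cell and its neighbours.

A word encodes a run iff it satisfies $\mathit{Init}$ and every $\#$ satisfies $\mathit{Step}$.

Both formulae look at most two time units ahead. We write them in $T^{lin}$ with every recursion cut off by this deadline. Their plays are then finite on divergent words, so it does not matter whether their fixpoints are min or max.

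**Proposition 6.3.** Some safety formula of TPTL is not effectively violation monitorable, and hence has no equivalent in $VQT^{lin}$.

*Proof.* Let $\mathcal T$ have an undecidable halting set, and consider
$$\mathit{Init}\wedge\mathit{Step}\wedge\Box(\#\to\mathit{Step})\wedge\Diamond\mathit{Halt}.$$
A failure of $\mathit{Init}$ or $\mathit{Step}$ gives a bad prefix. Any other violating word encodes a non-halting run, and then $\#c_0\#$ is already bad. So this is a safety formula.

A sound and violation-complete monitor contains a prefix of $\pi_{\mathcal T,e}$ iff $\mathcal T$ does not halt on $e$. If it were effective, non-halting would be recursively enumerable. ∎

### 6.3 Complete Monitorability

By Theorem 5.8, a formula is effectively monitorable for both verdicts iff it has equivalents in both $VQT^{lin}$ and $SQT^{lin}$. No single recursively enumerable fragment with computable synthesis captures this condition.

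**Theorem 6.4.** Let $(\psi_e,B_e^+,B_e^-)_{e\in\mathbb N}$ be a computable sequence. Suppose that each $\psi_e$ is a $QT^{lin}$ formula over some finite alphabet, and that $B_e^+,B_e^-$ are effective monitors, sound and complete for its satisfactions and violations respectively. Then some $T^{lin}$ formula, over some finite alphabet, has a sound and complete monitor in Mon but is equivalent to no $\psi_e$.

*Proof.* For a machine $\mathcal T$, let
$$\chi_{\mathcal T}=\mathit{Init}\wedge\min\big(X,\mathit{Halt}\vee((\#\to\mathit{Step})\wedge\bigcirc X)\big),$$
written with min only. Let $\chi'_{\mathcal T}$ result from replacing every min by max.

Suppose that $\mathcal T$ halts on all inputs. Then a word satisfying $\mathit{Init}$, with $\mathit{Step}$ at every $\#$, must reach $\mathit{Halt}$. So $\chi_{\mathcal T}\in ST^{lin}$ and $\chi'_{\mathcal T}\in VT^{lin}$ are equivalent. By Theorem 2.1(1) they compile to the same monitor, which is therefore sound and complete for $\chi_{\mathcal T}$.

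Define $s(\mathcal T,e)$ as follows. If $\psi_e$ and $\chi_{\mathcal T}$ have the same alphabet, enumerate $B_e^+\cup B_e^-$ on rational words until a prefix of $\pi_{\mathcal T,e}$ appears, and return its length. Otherwise return $0$. By completeness, $s$ is total and computable.

Kleene's recursion theorem gives a machine $\mathcal T$ that, on every input $1^e$, halts with output $1^{e+s(\mathcal T,e)+1}$. It takes more than $s(\mathcal T,e)$ steps to do so. Hence the prefix found for $e$ contains no $\mathit{Halt}$.

The extension $\pi_{\mathcal T,e}$ of this prefix satisfies $\chi_{\mathcal T}$, while an extension by $\#$'s alone violates it. By soundness, $\psi_e$ has the same truth value on both. So $\chi_{\mathcal T}$ is equivalent to no $\psi_e$. ∎

**Corollary 6.5.** For some finite alphabet, $CT^{lin}$ is not the largest complete-monitorable fragment of $T^{lin}$, even with respect to Mon.

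*Proof.* Enumerate $CT^{lin}$ over all finite alphabets, attach the monitors of Theorem 2.1(1), and apply Theorem 6.4. ∎

This contradicts the last theorem of [1, Sect. 5.5]. It does not affect the maximality of $VT^{lin}$ and $ST^{lin}$ with respect to Mon.

## 7 Related Work

The closest work is that of Amara et al. [1, 2], from which we take $T^{lin}$, its fragments and the notion of maximality. Following Aceto et al. [3], they prove maximality by translating the syntax of a monitor back into the logic. Theorem 5.8 covers a larger logic and all effective monitors, where no such syntax is available. In return, the equivalent formula may contain quantifiers, which Theorem 6.1 shows to be unavoidable.

In the untimed setting the choice of monitors is harmless, because the bad prefixes of an ω-regular property form a regular language; see [15]. For LTL, safety properties have a syntactic normal form [8]. For a μ-calculus with data, Aceto et al. [4] give a fragment that captures the monitorable formulae without greatest fixpoints, together with impossibility results for the full logic. Section 6 is in the spirit of the latter. Stucki et al. [21] also make computability part of the definition of monitorability.

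Ho, Ouaknine and Worrell [13] give trace-length independent monitors for an extension of MTL. They assume bounded variability and detect informative prefixes. Window monitors need no variability bound, but their memory grows with the number of recent events. Grosen et al. [11] study the decidability of a different notion of monitorability for timed automata, based on exact verdicts for each prefix. Our monitors may reject later than the shortest bad prefix.

Our tools are classical. Lemmas 4.4–4.6 adapt Büchi's use of Ramsey's theorem and Shelah's composition method [19]. Interpreting computations in grid minors goes back to Seese [18]. Akshay, Gastin and Krishna [5] analyse timed behaviours as graphs of bounded width. Pallen and Törmä [17] study MSO-definable closed sets of colourings of the plane, where a grid is always available. To our knowledge, combining the thin and thick cases to obtain a syntactic form for effective safety is new.

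## 8 Conclusion

Over divergent words, forbidding one kind of fixpoint in $QT^{lin}$ captures exactly the formulae that an algorithm can monitor for the corresponding verdict. Window monitors always suffice. The corresponding statement for the unquantified logic $T^{lin}$ is false.

Our construction does not try to limit quantifier alternation, and its memory bound is a tower of exponentials whose height depends on the formula and the given monitor. We do not know the optimal bounds. We also leave open whether an effectively monitorable TPTL formula ever needs quantifiers.

## A Expressiveness of $QT^{lin}$

*Proof of Proposition 3.3.* **From $QT^{lin}$ to MSO.** Represent a timestamp variable by the position where it was bound. Represent propositions and recursion variables by sets of positions. Modalities become first-order conditions. By the Knaster–Tarski theorem, a least fixpoint is the intersection of all pre-fixed sets and a greatest fixpoint is the union of all post-fixed sets. Both are MSO-definable. No new constants are introduced.

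**From MSO to $QT^{lin}$.** Replace first-order variables by singleton sets and pass to prenex form. The set variables become propositions. The matrix is a Boolean combination of statements of two kinds:

- some position $i$ satisfies $\alpha$ and $g(t_i)$;
- some positions $i<j$ satisfy $\alpha$ and $\beta$ respectively, and $g(t_i,t_j)$ holds.

Here $\alpha,\beta$ are conditions on the action and the propositions, and $g$ is a guard. With the non-strict operators $\mathsf F$ (eventually) and $\mathsf G$ (always), these statements are
$$\mathsf F(\alpha\wedge x\ \mathsf{in}\ \langle g\rangle\mathsf{tt})\qquad\text{and}\qquad\mathsf F\big(\alpha\wedge x\ \mathsf{in}\ \bigcirc\mathsf F(\beta\wedge y\ \mathsf{in}\ \langle g\rangle\mathsf{tt})\big).$$
This proves (1).

**Prefix tests.** For (2), bring $\neg\theta$ into the same form, with quantifier prefix $\bar Q\bar p$. Take a fresh proposition $\mathit{end}$ and redefine
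$$\mathsf F\psi=\max\big(X,\psi\vee(\neg\mathit{end}\wedge\bigcirc X)\big),\qquad\mathsf G\psi=\max\big(X,\psi\wedge(\mathit{end}\vee\bigcirc X)\big).$$
Suppose that $\mathit{end}$ first holds at position $m$. At a position $i\le m$, these operators mean "somewhere in $[i,m]$" and "everywhere in $[i,m]$". On the prefix of length $m$, a statement of the second kind and its negation are then expressed by
$$\mathsf F\big(\alpha\wedge\neg\mathit{end}\wedge x\ \mathsf{in}\ \bigcirc\mathsf F(\beta\wedge y\ \mathsf{in}\ \langle g\rangle\mathsf{tt})\big),$$
$$\mathsf G\big(\neg\alpha\vee\mathit{end}\vee x\ \mathsf{in}\ \bigcirc\mathsf G(\neg\beta\vee y\ \mathsf{in}\ \langle\neg g\rangle\mathsf{tt})\big).$$
For the first kind we use $\mathsf F(\alpha\wedge x\ \mathsf{in}\ \langle g\rangle\mathsf{tt})$ and $\mathsf G(\neg\alpha\vee x\ \mathsf{in}\ \langle\neg g\rangle\mathsf{tt})$.

The matrix thus becomes a formula $\psi$ without min, which depends only on the first $m$ positions. The required formula is
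$$\forall\mathit{end}\ \bar Q\bar p.\ \big(\max(X,\neg\mathit{end}\wedge\bigcirc X)\vee\psi\big).\qquad∎$$

## B Proofs about the Graph Encoding

*Proof of Lemma 4.2.* Positions correspond to the level-0 nodes other than the first. The order of nodes is MSO-definable from the successor edges, and the flags then allow their times to be compared. The atom $t_i-t_j\prec c$ compares the times of $(i,0)$ and $(j,c)$. The atom $t_i\prec c$ is the case $j=0$.

Conversely, let $u$ have length $m\ge1$. Represent a node set of $G(u)$ by $K+1$ sets of positions, one per level, and by $K+1$ bits for the nodes of index 0. Each bit is stored as the membership of position 1 in a further set. The node $(i,r)$ is present iff $t_m-t_i\ge r$. Comparing the times of $(i,r)$ and $(j,r')$ amounts to comparing $t_i-t_j$ with $r'-r$. Hence the order, the edges and the labels are all definable in $u$. ∎

*Proof of Lemma 4.3.* A *block* is a maximal sequence of consecutive nodes in which all but the first are flagged. The sentence $\mathit{Valid}$ states the following MSO-definable conditions.

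- **(V1)** The successor edges form an order of type $\omega$. Every node has exactly one level. The first node has level 0, has no flag, and is the only node labelled $\triangleright$. The other level-0 nodes carry exactly one action, and no further node carries one.
- **(V2)** The shift edges consist exactly of a bijection from level $r$ onto level $r+1$, for each $r<K$.
- **(V3)** The shift preserves the order. Two nodes of levels below $K$ share a block iff their shifts do. The shift of a node lies in a later block.
- **(V4)** Within each block, the level-0 nodes come last.

Every $G(\pi)$ satisfies these conditions. Conversely, let $H$ be a model with initial segment $G(u)$, where $u$ has length $m$. Every model has such a segment for the empty word. By (V2) there are infinitely many level-0 nodes, so by (V3) all blocks are finite.

We assign times $\tau$ to the blocks in order. After treating a block $b$, we maintain that:

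- (i) the times of the treated blocks strictly increase;
- (ii) every shift edge ending in a treated block spans exactly one time unit;
- (iii) every treated node $z$ with an untreated shift satisfies $\tau(z)+1>\tau(b)$.

The blocks meeting $G(u)$ take their times from $u$. By (V4), any further nodes in the last of these blocks have level 0. Pending nodes have time greater than $t_m-1$. So (i)–(iii) hold initially. Let $b'$ be the block after $b$.

*Case 1: $b'$ contains the shift of some node $z$.* By (V3), all such nodes $z$ lie in one treated block. Put $\tau(b')=\tau(z)+1$, which exceeds $\tau(b)$ by (iii). A node whose shift lies beyond $b'$ is in a later block than $z$, by (V3). So (iii) is preserved.

*Case 2: $b'$ contains no shift.* Choose a rational $\tau(b')>\tau(b)$ below the finitely many values $\tau(z)+1$ occurring in (iii).

The level-0 nodes now spell an extension $\pi$ of $u$, which is rational if $u$ is. Every node is followed by a level-0 node, and hence by its shift one time unit later. So $\pi$ is divergent.

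By (V2) and (ii), the nodes of $H$ correspond to the pairs $(i,r)$, with the correct times, labels and shift edges. It remains to check that each block is ordered by index. Take two nodes in one block and undo shifts on both until one has level 0. By (V3), they keep their order and still share a block. If both now have level 0, they are ordered by index. Otherwise the node of positive level comes first, by (V4). It also has the smaller index, because its level-0 ancestor precedes the other node. Thus $H\cong G(\pi)$. ∎
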